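# Sharp Mean Square Error Bounds for Direct Coupled Distributed Linear Quantum Observers without Unstable Modes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A chain of $N$ directly coupled quantum harmonic oscillators can be designed so that the time average of every output converges to a constant variable of a quantum plant. This paper determines how close the outputs themselves can stay to that variable. The criterion is the long-run mean square error of the worst element, relative to the second moment of the plant variable. For the distributed observers of Petersen and of Petersen and Huntington, this error is always at least $1/2$. We consider all linear chains which achieve time averaged consensus, leave the plant variable undisturbed and have no exponentially growing mode. With couplings and output gains chosen freely, the infimum of the error is exactly $1/(2\lfloor N/2\rfloor+2)$. For positive definite, time reversal symmetric observers on a connected perfect graph with independence number $\alpha$, the infimum is $1/(2(N-\alpha+1))$. For the same class, this formula is correct within a factor of two on every connected graph. Explicit observers approach the optimal values.

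## I. Introduction

Consensus in quantum networks is usually obtained by means of dissipation; e.g., see [1], [2]. The same is true of convergence in field coupled coherent observers [3]. A direct coupling observer [4] instead forms a closed system with its plant, and so cannot be asymptotically stable. Petersen [5] showed that a chain of such oscillators can nevertheless reach consensus on a plant variable in a time averaged sense. This was extended to general graphs in [6], and a version suited to optical cavities was given in [7]. Mean square optimization of directly coupled observers, with a discounted cost and a back-action penalty, is studied in [8].

Time averaged consensus places no bound on the oscillation of an output about its limit. This oscillation matters whenever an element is measured at a single time. We show that, for every choice of weights in [5]–[7], some element has a long-run mean square error of at least half that of the trivial estimate zero. It is then natural to ask whether a chain can do better at all of its elements at once, including the last.

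In this paper, we answer this question exactly for linear observers which leave the plant variable constant and have no exponentially growing mode. When couplings and gains are free, the value $1/2$ can be reduced to any number above $1/(2\lfloor N/2\rfloor+2)$, and to no number below it (Theorem 1). For positive definite, time reversal symmetric observers on a connected graph, the optimum is governed by the independence number, and we find it exactly for all perfect graphs (Theorem 2). We also construct chains in which every error is exponentially small in $N$, except during a prescribed small fraction of the time (Theorem 3).

Several ingredients of the construction are classical. Undamped resonators can make one master oscillator appear damped, particularly when the modes share the energy equally [9], [10]. We obtain the resonator parameters from a Foster expansion [11], and attach them through the analogue of a lever, as in [12]. In an energy sink of this kind the resonators keep oscillating, whereas a distributed observer has no element whose output may be ignored. Our contribution is to make every output follow the master coordinate, and to prove matching limits imposed by the graph.

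## II. Quantum Systems

We use the model of a closed linear quantum system from [5], [13]. The vector $x$ lists pairs $(q_i,p_i)$ of position and momentum operators, and

$$[x,x^T]=2\mathrm i\Theta,\qquad \Theta=\operatorname{diag}(J,\dots,J),\qquad J=\begin{bmatrix}0&1\\-1&0\end{bmatrix}.$$

A Hamiltonian $\frac12x^TRx$, with $R$ real and symmetric, generates the dynamics

$$\dot x=Ax,\qquad A=2\Theta R. \tag{1}$$

Since $A^T=-\Theta^{-1}A\Theta$, the spectrum of $A$ is symmetric about the origin. In particular, if no eigenvalue has positive real part, then all eigenvalues are imaginary.

If $R>0$, then $A$ is invertible and is skew-adjoint for the inner product defined by $R$. Its eigenvalues are $\pm\mathrm i\nu$, where the numbers $\nu>0$ are the *frequencies* of the system. The time average of $e^{At}$ tends to zero, and

$$\|e^{At}\|^2\le\|R\|\,\|R^{-1}\|. \tag{2}$$

We write $e_i$ for the standard basis vectors, $\mathbf 1$ for the vector of ones, and $\langle\cdot\rangle$ for quantum expectation.

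## III. Direct Coupling Distributed Observers and Their Mean Square Error

As in [5], the plant has zero Hamiltonian, and the variable to be estimated is a quadrature $z_p=C_px_p$. The observer has $N$ elements, each a single oscillator, placed at the vertices of a connected graph $\mathcal G$. The plant is coupled to element 1. The *chain* is the path $1,2,\dots,N$. The total Hamiltonian and the outputs are

$$\mathcal H_a=\tfrac12x_o^TR_ox_o+z_p\,b^Tx_o,\qquad z_{oi}=c_i^Tx_o. \tag{3}$$

The $2\times2$ block $(i,j)$ of $R_o$ vanishes when $i\ne j$ are not adjacent. The vector $b\in\mathbb R^{2N}$ is supported on block 1, and $c_i\in\mathbb R^{2N}$ is supported on block $i$. All other entries are design variables. The coupling in (3) is the most general bilinear coupling to element 1 for which $z_p$ stays constant.

The observer satisfies $\dot x_o=A_ox_o+B_oz_p$, where $A_o=2\Theta R_o$ and $B_o=2\Theta b$. Therefore

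$$z_p-z_{oi}(t)=f_i(t)z_p-c_i^Te^{A_ot}x_o(0),\qquad f_i(t)=1-\int_0^tc_i^Te^{A_os}B_o\,ds. \tag{4}$$

**Definition 1.** The observer is *admissible* if $A_o$ has no eigenvalue with positive real part and time averaged consensus holds:

$$\lim_{T\to\infty}\frac1T\int_0^T(z_p-z_{oi}(t))\,dt=0,\qquad i=1,\dots,N.$$

The limit is taken coefficient by coefficient in (4).

Throughout, we fix an initial product state of the plant and the observer. We assume finite second moments, $\langle z_p^2\rangle>0$ and $\langle x_o(0)\rangle=0$. For example, the observer may start in the vacuum state. By (4), the relative error of element $i$ is

$$E_i(t):=\frac{\langle(z_p-z_{oi}(t))^2\rangle}{\langle z_p^2\rangle}=f_i(t)^2+c_i^Te^{A_ot}\,\Gamma\, e^{A_o^Tt}c_i, \tag{5}$$

where $\Gamma=\operatorname{Re}\langle x_o(0)x_o(0)^T\rangle/\langle z_p^2\rangle\ge0$.

**Definition 2.** The *mean square consensus error* of the observer and the *ripple* of element $i$ are

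$$\mathcal E=\max_i\liminf_{T\to\infty}\frac1T\int_0^TE_i(t)\,dt,\qquad \rho_i=\liminf_{T\to\infty}\frac1T\int_0^Tf_i(t)^2\,dt.$$

Equation (5) gives $\mathcal E\ge\max_i\rho_i$. If $R_o>0$, let $v=-R_o^{-1}b$. Then the observer is admissible if and only if $c_i^Tv=1$ for all $i$, and in that case

$$f_i(t)=c_i^Te^{A_ot}v. \tag{6}$$

**Remark 1.** Replacing $(b,c_i)$ by $(b/\gamma,\gamma c_i)$ leaves $f_i$ unchanged and multiplies the last term of (5) by $\gamma^2$. When $R_o>0$, the bound (2) shows that this quantum noise term can be made uniformly small. The price is a larger back-action on the conjugate plant quadrature. No such scaling affects the ripple.

**Remark 2.** The spectral condition in Definition 1 is needed. Put $q_0=z_p$. The symmetrized Hamiltonian $\frac12\sum_ip_i(q_{i-1}-q_i)$ is of the Koopman type described in [14], and gives $\dot q_i=q_{i-1}-q_i$. The positions converge to $z_p$, but the momenta grow exponentially.

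**Definition 3.** An admissible observer is *reciprocal* if, after a linear canonical change of variables within each element, it has the time reversal symmetric form

$$\mathcal H_a=\tfrac14p^TMp+\tfrac14q^TKq-\tfrac12z_p\,\ell^Tq,\qquad z_{oi}=\gamma_iq_i,\qquad M>0,\ K>0. \tag{7}$$

Here $q$ and $p$ collect the observer positions and momenta.

For such an observer, $\dot q=Mp$ and $\dot p=-Kq+\ell z_p$. With $\bar q=K^{-1}\ell$, we obtain

$$f_i(t)=\gamma_ie_i^T\cos\big(t\sqrt{MK}\big)\bar q,\qquad \gamma_i\bar q_i=1. \tag{8}$$

## IV. Lower Bounds on the Mean Square Error

The first bound depends on the distance of an element from the plant. Element 1 is at distance one.

**Lemma 1.** In any admissible observer, an element $i$ at distance $d$ from the plant satisfies

$$\rho_i\ge\frac1{2(N-h)},\qquad h=\left\lfloor\frac{d-1}2\right\rfloor.$$

*Proof.* The function $f_i$ is a finite linear combination of terms $t^je^{\mathrm i\nu t}$ with $\nu$ real. Suppose the largest power which occurs is $j\ge1$. Then $f_i(t)=t^j(\phi(t)+O(1/t))$ for a nonzero trigonometric sum $\phi$, and so $\rho_i=\infty$.

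Otherwise, $f_i$ is a trigonometric sum, and consensus forces its constant term to vanish. The matrix $A_o$ has at most $N$ pairs of nonzero eigenvalues. Adding zero terms if necessary, we can write

$$f_i(t)=\sum_{k=1}^N(a_k\cos\nu_kt+a_k'\sin\nu_kt),\qquad 0<\nu_1<\dots<\nu_N.$$

In particular, $\rho_i\ge\frac12\sum_ka_k^2$.

The vector $A_o^{j-1}B_o$ is supported on elements at distance at most $j$ from the plant. Hence (4) gives $f_i(0)=1$ and $f_i^{(j)}(0)=0$ for $1\le j\le d-1$. The even derivatives yield

$$\sum_ka_k=1,\qquad \sum_ka_k\nu_k^{2j}=0\quad(1\le j\le h).$$

Let $Q(s)=\prod_{k>N-h}(1-s/\nu_k^2)$. This polynomial has degree $h$ and $Q(0)=1$. It vanishes at $\nu_k^2$ for $k>N-h$, and $0<Q(\nu_k^2)\le1$ for the remaining $k$. Thus

$$1=\sum_ka_kQ(\nu_k^2)\le\sum_{k\le N-h}|a_k|\le\sqrt{2(N-h)\rho_i}.\qquad\blacksquare$$

A different obstruction comes from sets of elements which are not coupled to each other. It uses the following elementary consequence of the Cauchy–Binet formula, which is a factor width estimate in the sense of [15].

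**Lemma 2.** If $P$ is an orthogonal projection of rank $a\ge1$ on $\mathbb R^N$, then every $y\in\mathbb R^N$ satisfies

$$y^TPy\le(N-a+1)\sum_kP_{kk}y_k^2.$$

*Proof.* The case $a=N$ is immediate. Otherwise, let the columns of $Z$ be an orthonormal basis of $\ker P$. For a set $Y$ of $N-a$ rows, let $Z_Y$ be the corresponding minor. The Gram determinant of $[\,y\ \ Z\,]$ equals $y^TPy$. Applying the Cauchy–Binet formula and expanding along the first column gives

$$y^TPy=\sum_{|X|=N-a+1}\Big(\sum_{k\in X}\pm\, y_kZ_{X\setminus\{k\}}\Big)^2.$$

The choice $y=e_k$ shows that $P_{kk}=\sum_{X\ni k}Z_{X\setminus\{k\}}^2$. Now apply the Cauchy–Schwarz inequality to each inner sum. $\blacksquare$

**Lemma 3.** In a reciprocal observer, let $\mathcal I$ be a set of $a\ge1$ elements such that $M_{ij}=0$ for all distinct $i,j\in\mathcal I$. Then

$$\max_{i\in\mathcal I}\rho_i\ge\frac1{2(N-a+1)}.$$

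*Proof.* Put $G=M^{1/2}KM^{1/2}$, $u_i=\gamma_iM^{1/2}e_i$ and $y=M^{-1/2}\bar q$. By (8),

$$f_i(t)=u_i^T\cos(tG^{1/2})y,\qquad u_i^Ty=1.$$

Choose an orthonormal eigenbasis of $G$ such that the projection of $y$ onto each eigenspace is a multiple of one basis vector. In this basis, the nonzero coordinates of $y$ belong to distinct frequencies. Hence $\rho_i=\frac12\sum_ku_{ik}^2y_k^2$.

The vectors $u_i$, $i\in\mathcal I$, are nonzero and orthogonal, since $u_i^Tu_j=\gamma_i\gamma_jM_{ij}$. Applying Lemma 2 to $P=\sum_{i\in\mathcal I}u_iu_i^T/\|u_i\|^2$ in the chosen basis gives

$$\sum_{i\in\mathcal I}\frac1{\|u_i\|^2}=y^TPy\le2(N-a+1)\sum_{i\in\mathcal I}\frac{\rho_i}{\|u_i\|^2}. \tag{9}$$

The claim follows. $\blacksquare$

**Remark 3.** This proof allows the plant to be coupled to any number of elements. The observers of [5], [6] are reciprocal, with equal gains and $M=2\operatorname{diag}(\omega_i)$, where $\omega_i$ are their oscillator frequency parameters. We may then take $a=N$, and (9) becomes the identity

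$$\sum_i\frac{\rho_i}{\omega_i}=\frac12\sum_i\frac1{\omega_i}.$$

The observer of [7] is reciprocal with $M=K$, once its quarter-turn phase shifts are absorbed into the variables. In that case, (8) gives $\sum_i\bar q_i^2\rho_i=\frac12\sum_i\bar q_i^2$. Thus all three designs have $\mathcal E\ge1/2$, for every $N$ and every choice of weights.

Without reciprocity, a weaker form of Lemma 3 remains true. Let $\alpha$ be the independence number of $\mathcal G$, that is, the largest number of pairwise nonadjacent elements. Write $\tau=N-\alpha$.

**Lemma 4.** Suppose an admissible observer has $R_o>0$, and its frequencies are covered by $L$ intervals of the form $[\nu,2\nu]$. Then

$$\max_i\rho_i\ge\frac1{8\tau L+18}.$$

*Proof.* Put

$$\Omega=2R_o^{1/2}\Theta R_o^{1/2},\qquad u_i=R_o^{1/2}\Theta c_i,\qquad y=R_o^{-1/2}\Theta v.$$

The matrix $\Omega$ is skew-symmetric, and $R_o^{-1/2}\Theta A_o=\Omega R_o^{-1/2}\Theta$. Hence (6) gives $f_i(t)=u_i^Te^{\Omega t}y$ and $u_i^Ty=1$.

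Let $\mathcal I$ be an independent set of size $\alpha$. For $i\in\mathcal I$, let $V_i$ be the image of the $i$th coordinate block under $R_o^{1/2}$. These planes are mutually orthogonal. They are also mutually orthogonal for the skew form defined by $\Omega^{-1}$, because $R_o^{1/2}\Omega^{-1}R_o^{1/2}=\frac12\Theta^{-1}$.

Complete $u_i\in V_i$ to an orthogonal basis $u_i,u_i'$ of $V_i$. Let $U$ and $U'$ be the complex spans of the $u_i$ and of the $u_i'$, for $i\in\mathcal I$. Then $V=U\oplus U'$ has codimension $2\tau$ in $\mathbb C^{2N}$. The Hermitian form defined by $H=\mathrm i\Omega^{-1}$ vanishes on $U$ and on $U'$. If $P$ is the orthogonal projection onto $U$, it follows that

$$\psi^\dagger H\psi=2\operatorname{Re}\,(P\psi)^\dagger H\psi\le2\|P\psi\|\,\|H\psi\|\qquad(\psi\in V).$$

Suppose that $\psi\in V$ is also a combination of eigenvectors of $H$ with eigenvalues in $[\beta,2\beta]$, where $\beta>0$. Then $\psi^\dagger(H-\beta I)(2\beta I-H)\psi\ge0$, so

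$$3\beta\,\psi^\dagger H\psi\ge\|H\psi\|^2+2\beta^2\|\psi\|^2\ge2\sqrt2\,\beta\,\|H\psi\|\,\|\psi\|.$$

Combining the last two displays gives

$$\|P\psi\|^2\ge\tfrac29\|\psi\|^2. \tag{10}$$

Now write $y=\sum_k(y_k+\bar y_k)$, where $y_k\neq0$, $\Omega y_k=\mathrm i\nu_ky_k$, and the $\nu_k>0$ are distinct. The $y_k$ are orthogonal, $Hy_k=y_k/\nu_k$, and $\rho_i=2\sum_k|u_i^Ty_k|^2$. Call $k$ *exceptional* if $\|Py_k\|^2<\frac19\|y_k\|^2$.

Suppose one of the $L$ intervals contains $s$ exceptional frequencies. The compression of $P$ to the span of the corresponding $y_k$ has trace at most $s/9$. This span meets $V$ in dimension at least $s-2\tau$, so by (10) the same trace is at least $\frac29(s-2\tau)$. Hence $s\le4\tau$, and at most $4\tau L$ indices are exceptional.

We use the triangle inequality for the exceptional indices and orthogonality for the others:

$$\Big\|P\sum_ky_k\Big\|\le\sum_{\text{exc.}}\|Py_k\|+3\Big(\sum_{\text{other}}\|Py_k\|^2\Big)^{1/2}\le\Big((4\tau L+9)\sum_k\|Py_k\|^2\Big)^{1/2}.$$

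Since $P$ is real, $\|Py\|\le2\|P\sum_ky_k\|$. Therefore

$$\sum_{i\in\mathcal I}\frac1{\|u_i\|^2}=\|Py\|^2\le4(4\tau L+9)\sum_k\|Py_k\|^2=(8\tau L+18)\sum_{i\in\mathcal I}\frac{\rho_i}{\|u_i\|^2}.\qquad\blacksquare$$

## V. Constructing Observers Which Approach the Bounds

Partition $\mathcal G$ into $r$ cliques and put $n=N-r$. Fix distinct frequencies $\nu_0,\dots,\nu_n>0$ and weights $w_0,\dots,w_n>0$ with sum one. We will make every $f_i$ uniformly close to $\sum_kw_k\cos\nu_kt$.

In mechanical terms, one coordinate of each clique belongs to a nearly rigid backbone. The other $n$ coordinates are resonators attached to this backbone. A resonator enters the position of its element only through a small lever ratio $\epsilon$, so every element reads the backbone.

We first choose the resonators. Let $\beta_k=\nu_k^{-2}$ and

$$W(s)=\sum_{k=0}^n\frac{w_k}{s-\beta_k}.$$

The zeros $s_1,\dots,s_n$ of $W$ lie one between each pair of consecutive poles, and $W'(s_j)<0$. Also, $W(0)<0$ and $sW(s)\to1$ as $s\to\infty$. Hence

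$$\frac1{sW(s)}=1-\frac{\mu_0}s-\sum_{j=1}^n\frac{\mu_j}{s-s_j},\qquad \mu_0=\frac{-1}{W(0)}>0,\quad \mu_j=\frac{-1}{s_jW'(s_j)}>0. \tag{11}$$

Next, select $r-1$ edges of $\mathcal G$ which join the cliques into a tree. Root this tree at the clique containing element 1, and call element 1 the *leader* of that clique. In every other clique, the leader is its endpoint of the selected edge leading towards the root. The other endpoint of this edge is the parent of that leader. The remaining $n$ elements are *followers*, and the parent of a follower is the leader of its clique. This defines a spanning tree of $\mathcal G$, in which we write $i^-$ for the parent of $i$.

Assign one pair $(\mu_j,s_j)$, $1\le j\le n$, to each follower $i$, and denote it by $(m_i,\sigma_i)$. For each leader put $(m_i,\sigma_i)=(\mu_0/r,0)$. Let $D=\operatorname{diag}(m_i)$. For $0<\epsilon\le1$, define

$$(S_\epsilon x)_i=\begin{cases}x_i,& i\text{ a leader},\\(1-\epsilon)x_{i^-}+\epsilon x_i,& i\text{ a follower},\end{cases}\qquad
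\kappa_i=\begin{cases}1,&i=1,\\1/\epsilon,&i\ne1\text{ a leader},\\ m_i/(\sigma_i\epsilon^2),&i\text{ a follower}.\end{cases}$$

Put $d_1=e_1$, and $d_i=e_i-e_{i^-}$ for $i\ne1$. For a gain $\gamma>0$, the proposed observer is (7) with

$$M=S_\epsilon D^{-1}S_\epsilon^T,\qquad K=\sum_{i=1}^N\kappa_id_id_i^T,\qquad \ell=e_1/\gamma,\qquad \gamma_i=\gamma. \tag{12}$$

Both matrices are positive definite. The matrix $M$ couples only elements of the same clique, and $K$ couples only along tree edges. Since $K\mathbf 1=e_1$, we have $\bar q=\mathbf 1/\gamma$. Thus (12) is a reciprocal observer on $\mathcal G$. As in [5], $K$ is a grounded graph Laplacian. The essential change is that $M$ is no longer diagonal.

**Lemma 5.** Let $\delta>0$. For sufficiently small $\epsilon$, the construction applied to the weights $w_k$ and to suitable numbers $\beta_k'$ near $\beta_k$ gives

$$\Big|f_i(t)-\sum_{k=0}^nw_k\cos\nu_kt\Big|\le\delta\qquad\text{for all }i\text{ and all }t\ge0.$$

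*Proof.* We first analyse the construction with the unperturbed $\beta_k$. Put

$$u=D^{1/2}\mathbf 1,\qquad F_\epsilon=D^{1/2}S_\epsilon^{-1}K^{-1}S_\epsilon^{-T}D^{1/2}.$$

Then $MK=S_\epsilon D^{-1/2}F_\epsilon^{-1}D^{1/2}S_\epsilon^{-1}$. Since $S_\epsilon\mathbf 1=\mathbf 1$, equation (8) shows that the vector $f=(f_i)$ is

$$f(t)=S_\epsilon D^{-1/2}\cos\big(tF_\epsilon^{-1/2}\big)u. \tag{13}$$

Let $g_i$ be the indicator vector of the set consisting of $i$ and its descendants. Then $d_i^Tg_j=\delta_{ij}$, so $K^{-1}=\sum_i\kappa_i^{-1}g_ig_i^T$.

The matrix $S_\epsilon$ fixes every vector which is constant on each clique. If $i$ is a leader, then $g_i$ is such a vector. If $i$ is a follower, then $g_i-e_i$ is such a vector, and $S_\epsilon e_i=\epsilon e_i$. Consequently,

$$F_\epsilon=uu^T+\epsilon\sum_{\text{leaders }i\ne1}\xi_i\xi_i^T+\sum_{\text{followers }i}\sigma_i(e_i+\epsilon\xi_i)(e_i+\epsilon\xi_i)^T, \tag{14}$$

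where $\xi_i=D^{1/2}g_i$ for leaders and $\xi_i=m_i^{-1/2}D^{1/2}(g_i-e_i)$ for followers.

Thus $F_\epsilon$ and $S_\epsilon$ extend polynomially to all real $\epsilon$. We have $F_0=uu^T+\Sigma$, where $\Sigma=\operatorname{diag}(\sigma_i)$, and $S_0$ copies the entry of each leader to its whole clique. By (11),

$$(sI-F_0)^{-1}u=\frac{(sI-\Sigma)^{-1}u}{1-u^T(sI-\Sigma)^{-1}u}=sW(s)\,(sI-\Sigma)^{-1}u.$$

Since $\sigma_i=0$ for leaders, it follows that

$$S_0D^{-1/2}(sI-F_0)^{-1}u=W(s)\mathbf 1. \tag{15}$$

Each $\beta_k$ is therefore an eigenvalue of $F_0$. As $\operatorname{rank}F_0\le n+1$, these eigenvalues are simple and all others are zero. Let $\Pi_k$ be the spectral projection for $\beta_k$. Taking residues in (15) gives $S_0D^{-1/2}\Pi_ku=w_k\mathbf 1$. Moreover, $F_0\ge uu^T$ implies that $u$ is orthogonal to $\ker F_0$, so $\sum_k\Pi_ku=u$.

For small $\epsilon$, these eigenvalues and projections continue smoothly to simple eigenvalues $\lambda_k(\epsilon)$ and projections $\Pi_k(\epsilon)$ of $F_\epsilon$. The rows of $S_\epsilon$ are nonnegative and sum to one. Hence (13) gives, for all $t$,

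$$\Big\|f(t)-\sum_kw_k\cos\big(t\lambda_k(\epsilon)^{-1/2}\big)\mathbf 1\Big\|_\infty\le\Delta, \tag{16}$$

where

$$\Delta=\sum_k\big\|S_\epsilon D^{-1/2}\Pi_k(\epsilon)u-w_k\mathbf 1\big\|_\infty+\|D^{-1/2}\|\,\Big\|u-\sum_k\Pi_k(\epsilon)u\Big\|.$$

It remains to correct the frequencies. Repeat the construction with $\beta'$ near $\beta=(\beta_k)$. The data in (11) depend smoothly on $\beta'$. Hence the vector of eigenvalues $\lambda(\beta',\epsilon)$ is smooth near $(\beta,0)$, and $\lambda(\beta',0)=\beta'$. The implicit function theorem gives $\beta'(\epsilon)\to\beta$ with $\lambda(\beta'(\epsilon),\epsilon)=\beta$. Finally, $\Delta$ is continuous in $(\beta',\epsilon)$ and vanishes when $\epsilon=0$. $\blacksquare$

Now take $w_k=1/(n+1)$. The mean square of $\sum_kw_k\cos\nu_kt$ is $1/(2n+2)$. By Lemma 5 and Remark 1, there are reciprocal observers with $\mathcal E$ arbitrarily close to this value.

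For the chain, the cliques $\{1,2\},\{3,4\},\dots$ give $n=\lfloor N/2\rfloor$. On the other hand, Lemma 1 applies to the last element with $d=N$, and $N-\lfloor(N-1)/2\rfloor=\lfloor N/2\rfloor+1$. The two bounds agree, which proves our main result.

**Theorem 1.** For every $N\ge1$ and every initial state as in Section III, the infimum of $\mathcal E$ over all admissible observers on the chain is

$$\frac1{2\lfloor N/2\rfloor+2}.$$

This value is approached by reciprocal observers, which have $R_o>0$.

For a general graph, let $\bar\chi$ be the least number of cliques which partition $\mathcal G$. The construction allows $n=N-\bar\chi$. The elements left uncovered by a maximal matching are independent, so such a matching has at least $\tau/2$ edges. Using these edges as cliques shows that $N-\bar\chi\ge\tau/2$. For a perfect graph, $\bar\chi=\alpha$ [16]. Combining these facts with Lemmas 3 and 4 gives the next result.

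**Theorem 2.** Let $\mathcal G$ be connected, and fix an initial state as in Section III. Let $\mathcal E_*$ be the infimum of $\mathcal E$ over reciprocal observers on $\mathcal G$. Then

$$\frac1{2(N-\alpha+1)}\le\mathcal E_*\le\frac1{2(N-\bar\chi+1)}\le\frac1{N-\alpha+2}.$$

In particular, $\mathcal E_*=1/(2(N-\alpha+1))$ if $\mathcal G$ is perfect. This includes trees, bipartite graphs and chordal graphs.

Moreover, every admissible observer with $R_o>0$ whose frequencies are covered by $L$ intervals $[\nu,2\nu]$ satisfies $\mathcal E\ge1/(8(N-\alpha)L+18)$.

**Remark 4.** The complete graph has $\mathcal E_*=1/(2N)$. A star has $\mathcal E_*=1/4$, however many leaves it has. For reciprocal observers, a long chain is thus far better than a large star, although its elements are further from the plant.

The limit $\epsilon\to0$ involves large couplings. We next show that polynomially large ones suffice for Theorems 1 and 2. We write $T_m$ for the Chebyshev polynomial of degree $m$.

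**Lemma 6.** Let $0<\delta\le1$, and choose

$$w_k=\frac1{n+1},\qquad \beta_k=2+\cos\frac{(2k+1)\pi}{2n+2},\qquad \epsilon=\frac\delta{200N^7}.$$

Then the observer (12) satisfies $\sqrt{\rho_i}\le(2n+2)^{-1/2}+\delta$ for all $i$. Also, $\|R_o\|$ and $\|R_o^{-1}\|$ are bounded by a fixed polynomial in $N/\delta$.

*Proof.* Here $W(s)=T_{n+1}'(s-2)/((n+1)T_{n+1}(s-2))$. The Chebyshev differential equation gives

$$s_j=2+\cos\frac{j\pi}{n+1},\qquad \mu_j=\frac{\sin^2(j\pi/(n+1))}{(n+1)s_j}\qquad(1\le j\le n). \tag{17}$$

The number $\mu_0$ is the harmonic mean of the $\beta_k$, so $\mu_0\ge1$. Since $\sin(j\pi/(n+1))\ge2/(n+1)$, every $m_i$ is at least $N^{-3}$. Expanding (11) at infinity gives $\|u\|^2=\sum_im_i=\sum_kw_k\beta_k=2$.

Thus $\|\xi_i\|^2\le2$ for leaders and $\|\xi_i\|^2\le2N^3$ for followers. Using $\sigma_i\le3$ in (14), we obtain

$$\|F_\epsilon-F_0\|\le15\epsilon N^{5/2}\le\tfrac14N^{-2}.$$

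Distinct eigenvalues of $F_0$ are at least $N^{-2}$ apart, so the $\lambda_k(\epsilon)$ remain simple. Integrating the resolvent identity over the circle of radius $\frac12N^{-2}$ about $\beta_k$ gives

$$\|\Pi_k(\epsilon)-\Pi_k\|\le4N^2\|F_\epsilon-F_0\|\le60\epsilon N^{9/2}.$$

Also, $\|(S_\epsilon-S_0)x\|_\infty\le2\epsilon\|x\|_\infty$ and $\|D^{-1/2}\|\le N^{3/2}$. Therefore

$$\Delta\le\sqrt2\,N^{5/2}\big(2\epsilon+120\epsilon N^{9/2}\big)\le\delta,$$

and (16) gives the ripple bound.

The entries of $S_\epsilon^{\pm1}$ and $D^{\pm1}$, and the numbers $\kappa_i^{\pm1}$, are polynomially bounded in $N/\delta$. The norm bounds follow from (12) and the formula for $K^{-1}$. $\blacksquare$

**Remark 5.** By (2), the gain defined by $\gamma^{-2}=\|\Gamma\|\|R_o\|\|R_o^{-1}\|/\delta^2$ makes the noise term in (5) at most $\delta^2$. For bounded $\|\Gamma\|$, the plant coupling is therefore also of polynomial size.

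Some growth of the parameters is unavoidable for reciprocal observers. The vector $\tilde q(t)=(\bar q_if_i(t))$ satisfies $\tilde q^TM^{-1}\tilde q=\|\cos(tG^{1/2})y\|^2$, in the notation of Lemma 3. The time average of this quantity is $\frac12\bar q^TM^{-1}\bar q$. It follows that $\|M\|\|M^{-1}\|\ge1/(2\mathcal E)$.

Lemma 5 also allows the error to be concentrated in short, known intervals. We use the Dolph–Chebyshev weights [17]. On the chain, let $n=\lfloor N/2\rfloor$ and $m=2n+1\ge N$. For $0<\theta<\pi/2$, put $\eta=1/\cos\theta$ and

$$\phi(t)=\frac{T_m(\eta\cos t)}{T_m(\eta)}=\sum_{k=0}^nw_k\cos(2k+1)t.$$

The weights sum to $\phi(0)=1$. To see that they are positive, note that for odd $j$,

$$xT_j'(x)=jT_j(x)+2j\sum_{l<j,\ l\text{ odd}}T_l(x).$$

Hence $T_m(\eta x)=\exp\big((\log\eta)\,x\frac{d}{dx}\big)T_m(x)$ has a positive coefficient on each of $T_1,T_3,\dots,T_m$.

If $t$ is at distance at least $\theta$ from $\pi\mathbb Z$, then $|\eta\cos t|\le1$, and so $|\phi(t)|\le1/T_m(\eta)$. Since $\operatorname{arccosh}\eta=\int_0^\theta\sec s\,ds\ge\theta$, we have $T_m(\eta)\ge\frac12e^{N\theta}$. Lemma 5 and Remark 1, with $\delta$ and then $\gamma$ sufficiently small, give the following result.

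**Theorem 3.** Let $N\ge1$ and $0<\theta<\pi/2$, and fix an initial state as in Section III. There is a reciprocal observer on the chain such that

$$E_i(t)\le5e^{-2N\theta}$$

for every element $i$ and every $t\ge0$ at distance at least $\theta$ from $\pi\mathbb Z$.

**Remark 6.** No polynomial bound on the couplings is claimed in Theorem 3. For observers with $R_o>0$, decay faster than exponential in $N$ is impossible. Indeed, Nazarov's inequality [18] states that a sum $\phi$ of $m$ exponentials with imaginary exponents satisfies

$$\sup_I|\phi|\le(C_0|I|/|X|)^{m-1}\sup_X|\phi|.$$

Here $I$ is an interval, $X\subset I$ has positive measure, and $C_0\ge1$ is an absolute constant. By (6), $f_i$ has at most $2N$ terms and $f_i(0)=1$. Hence $\sup_XE_i\ge(|X|/(C_0T))^{4N}$ for every $X\subset[0,T]$ of positive measure.

## VI. Illustrative Examples

We first take a chain with $N=5$, as in the example of [5]. By Remark 3, the design in that paper has $\mathcal E\ge1/2$. For the cliques $\{1,2\},\{3,4\},\{5\}$, equations (11) and (17) give

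$$(\mu_1,s_1)=\big(\tfrac1{10},\tfrac52\big),\qquad(\mu_2,s_2)=\big(\tfrac16,\tfrac32\big),\qquad\mu_0=\tfrac{26}{15}.$$

The observer (12) has outputs $z_{oi}=\gamma q_i$ and

$$\begin{aligned}
4\mathcal H_a={}&\tfrac{45}{26}\big[(p_1+(1-\epsilon)p_2)^2+(p_3+(1-\epsilon)p_4)^2+p_5^2\big]+\epsilon^2(10p_2^2+6p_4^2)\\
&+q_1^2+\frac{(q_2-q_1)^2}{25\epsilon^2}+\frac{(q_3-q_2)^2}{\epsilon}+\frac{(q_4-q_3)^2}{9\epsilon^2}+\frac{(q_5-q_4)^2}{\epsilon}-\frac2\gamma z_pq_1.
\end{aligned}$$

The nonzero eigenvalues of $F_0$ are $2$ and $2\pm\sqrt3/2$. As $\epsilon\to0$, each of these three modes has amplitude tending to $1/3$ at all five elements. Thus every $\rho_i$ tends to $1/6$, the optimal value in Theorem 1.

Our second example shows that reciprocity cannot be dropped from the exact formula in Theorem 2. Let $\mathcal G$ be the complete graph on five elements with the edges among $2,3,4$ removed. Then $\alpha=\bar\chi=3$, so $\mathcal E_*=1/6$. We construct an admissible observer on $\mathcal G$ with $R_o>0$ and $\mathcal E<1/7$.

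Start with the observer of Lemma 6 on the single clique $\{1,2,3,4\}$, with $\gamma=1$. Take $\delta$ small enough that all four ripples are below $1/7$, and denote its matrices by $R$ and $A$. Its four frequencies are distinct. The only couplings among $2,3,4$ are the entries $M_{ij}=c$, where $c=(1-\epsilon)^2/\mu_0$.

Choose $Y\in\mathbb R^{2\times3}$ with $Y^TY=c(3I-\mathbf 1\mathbf 1^T)$. Introduce a fifth oscillator, and add to the Hamiltonian the term

$$\tfrac14\big\|Y(p_2,p_3,p_4)^T-\zeta\,(q_5,p_5)^T\big\|^2,\qquad\zeta>0.$$

This cancels all couplings among $2,3,4$. The new matrix $R_\zeta$ is positive definite. The equilibrium vector $v$ is the old one extended by zeros, because its momenta vanish. Block inversion shows that, as $\zeta\to\infty$,

$$R_\zeta^{-1}\to\operatorname{diag}(R^{-1},0),\qquad A_\zeta^{-1}\to\operatorname{diag}(A^{-1},0),$$

where $A_\zeta=2\Theta R_\zeta$.

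The eight nonzero eigenvalues of the second limit are simple. Hence the corresponding spectral components of $v$ converge to their old values, and the remaining component $v'$ tends to zero. Spectral components are $R_\zeta$-orthogonal, so

$$v'^TR_\zeta v'=v'^TR_\zeta v=-b^Tv'\to0.$$

Conservation of energy and boundedness of $R_\zeta^{-1}$ now give $\sup_t\|e^{A_\zeta t}v'\|\to0$. For large $\zeta$, the five outputs $q_1,\dots,q_4$ and $q_1+q_5$ therefore achieve time averaged consensus with ripples below $1/7$.

Finally, make the canonical change of variables $q_5'=q_5+q_1$, $p_1'=p_1-p_5$, and regard the new variables as those of the elements. The fifth output is now local, and no coupling among $2,3,4$ is created. By Remark 1, a suitable gain gives $\mathcal E<1/7$.

## VII. Conclusions

The observers of [5]–[7] have a mean square consensus error of at least $1/2$. Momentum couplings on alternate links of the chain, together with suitable weights and gains, bring this error arbitrarily close to $1/(2\lfloor N/2\rfloor+2)$. No admissible chain does better. For reciprocal observers on connected perfect graphs, the optimum is determined by the independence number.

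The exact reciprocal optimum on graphs with $\alpha<\bar\chi$ remains open. It is also not known whether the factor $L$ in Lemma 4 is necessary, or how the optimum changes when the back-action on the plant is bounded.
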